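\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Whom to Interview Last: Regret in Multisecretary and\\ Online Linear Programs with a Chosen Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
With continuous valuations, the multisecretary problem and the online linear program have $\Theta(\log n)$ regret. I ask what happens when each customer comes with a file that partly predicts their valuation, and you choose the order of the interviews. The answer depends on one index, the \emph{temperature} $p(1-p)/f$, where $p$ is the chance that the customer beats the fluid price and $f$ is the valuation density at that price. Under regularity conditions, I show that interviewing from hot to cold is asymptotically optimal among all adaptive schedules, and I express the optimal regret as the integral of a log determinant. The formula is sharp up to a factor $1+o(1)$ and an additive $O(\log\log n)$, which falls to $O(1)$ for bounded utilities and integer resource requirements. With finitely many files, the coefficient of $\log n$ is half the weight of a minimum-weight basis. With a continuum of files, the logarithm can disappear. If uniform valuations are scored with $\mathcal N(0,\sigma^2)$ errors, for example, the optimal multisecretary regret is asymptotic to $\sigma\sqrt{(\log n)/2}$. An integral test decides when the regret is bounded.

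\medskip\noindent\emph{Keywords}: multisecretary problem; online linear program; order selection; regret bounds; relative entropy
\end{abstract}

\section{Introduction}

\citet{Lueker} and \citet{Bray} showed that deciding on the spot has a logarithmic price. Suppose you must fill $n\beta$ posts from $n$ applicants with independent uniform valuations, and you must answer each applicant before meeting the next. Your \emph{regret} is the amount by which your hires fall short of the best $n\beta$ applicants. Under the best policy, its expectation grows like $\log n$. Bray proved the same rate for the online linear program, in which customers request bundles of $m$ resources.

In these models the applicants are indistinguishable until they walk in. But an employer usually reads the files first and then draws up a schedule. So whom should you see last? And does the logarithm survive?

It is tempting to save the toss-ups for last, since they are the easiest to push either way. However, an applicant who is still waiting brings both leverage and noise. The leverage is the density $f$ of their valuation at the hiring threshold. The noise is the variance $p(1-p)$ of whether they clear it. What matters is the ratio $\theta=p(1-p)/f$, which I call the applicant's \emph{temperature}. You should finish with the coldest applicants, and when scoring errors have light tails these are the long shots and the shoo-ins.

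In Section \ref{s:ms}, I give the applicants noisy scores. The scores alone leave the regret at $\Theta(\log n)$. Scores and a schedule together reduce it to half the size of the largest scoring error, provided the errors have lighter than exponential tails. This is $\Theta(\sqrt{\log n})$ for Gaussian errors and $O(1)$ for bounded errors.

In Section \ref{s:olp}, I derive a general formula for the online linear program. The reasoning is an accounting of entropy. Left to chance, your hires would meet the quota with probability about $n^{-1/2}$, so meeting it reliably takes $\frac12\log n$ nats of relative entropy. An applicant of temperature $\theta$ supplies these nats at a price of $\theta$ apiece. A group whose head count has variance $V$ can supply only about $\frac12\log(1+V)$ of them, and it does so when it comes last. The best schedule buys the cheapest nats available.

\section{Related Works}

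\subsection{Primary Antecedents}

\citet{AG} proved that the multisecretary regret is bounded when valuations have finite support, and \citet{VB} extended this to several resources. For continuous valuations, \citet{Lueker} obtained $\Theta(\log n)$ with one resource. With several, \citet{LY} obtained $O(\log n\log\log n)$ and \citet{Bray} obtained $\Theta(\log n)$. I use Bray's model and import two of his results. My policy also generalizes his multisecretary heuristic, whose hiring decisions are distributed like independent coin flips conditioned to meet the quota. All these papers take the order as given.

Choosing the order is a classical topic when there is one post. \citet{Hill} showed that a fixed order is then as good as an adaptive one, \citet{HH} found the best order for special families, and \citet{ASZ} proved the general problem NP-hard. With $k$ posts, \citet{Yan} obtains a fraction of about $1-1/\sqrt{2\pi k}$ of the offline value, which amounts to $O(\sqrt n)$ regret in the present scaling.

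Several of my tools are borrowed. The log-sum formula of Section \ref{s:logistic} is standard in dynamic discrete choice \citep{Rust}, and the way such weighted sums fail to commute is used in graphical models \citep{LI}. Gibbs measures solve control problems with entropy costs \citep{Todorov}. Lemma \ref{l:fourier} uses the Fourier methods of \citet{Esseen} and \citet{Stone}, Lemma \ref{l:logdet} uses an exchangeability argument of \citet{MR}, and Section \ref{s:fixed} uses martingale duality in the spirit of \citet{BSS}.

The contributions of this article are as follows.
\begin{itemize}
\item I give an index rule for the schedule and a formula for its regret, with a matching lower bound against every adaptive schedule.
\item I show that scheduling produces rates strictly between $1$ and $\log n$, with sharp constants, and I characterize when it makes the regret bounded.
\item I show that the files alone never change the $\log n$ rate under the same assumptions.
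\end{itemize}

\subsection{Recent Developments}

Later work on regret has relaxed the regularity of the valuations. \citet{BKK} allow gaps and thin densities, \citet{JMZ} obtain $O(\log^2n)$ under degeneracy, and \citet{Za,Zb} shows that this rate is tight and that random consumption can make it polynomial. In each case the order remains exogenous. On the scheduling side, \citet{PT} determine the best competitive ratio for one post, and \citet{Kar} combine predictions with a chosen order in the secretary problem. Competitive ratios do not resolve additive terms of size $\log n$. For the model below, the best earlier upper bound I know is Bray's $O(\log n)$, which ignores the files, and I know of no earlier lower bound for informative files.

\section{Multisecretary Problem}\label{s:ms}

\subsection{Setup}

There are $n$ applicants for $n\beta$ posts, with $\beta\in(0,1)$. Their valuations $u_i$ are independent standard uniforms. Before the first interview you see every score $z_i=u_i+\zeta_i$, where the errors $\zeta_i$ are i.i.d.\ and independent of the valuations. In each period you pick any remaining applicant, learn $u_i$, and irrevocably hire or reject them. Let $R_n$ be the least expected regret you can achieve.

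The errors have an even, log-concave density $\phi$, with upper tail function $\bar\Phi$. I suppose that $\bar\Phi(t)/\phi(t)\to0$ as $t$ approaches the right end of the support. In other words, the errors are bounded or have lighter than exponential tails. Define $t_n$, the typical size of the largest error, by $\Pr(|\zeta_1|>t_n)=1/n$.

\begin{proposition}\label{p:scores}
The optimal regret is half the largest scoring error: $R_n=(1/2+o(1))\,t_n+O(1)$. You can attain this by interviewing in decreasing order of score. If you see the scores but cannot change the order, the optimal regret is $\Theta(\log n)$.
\end{proposition}

The leading term does not depend on $\beta$. Here are some cases.
\begin{center}
\begin{tabular}{ll}
Scoring error & Optimal regret\\\hline
$\phi(t)\propto\exp(-|t|^\gamma)$, $\gamma>1$ & $\sim\frac12(\log n)^{1/\gamma}$\\
$\mathcal N(0,\sigma^2)$ & $\sim\sigma\sqrt{(\log n)/2}$\\
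$\phi(t)\propto\exp(-\cosh t)$ & $\sim\frac12\log\log n$\\
bounded support & $O(1)$
\end{tabular}
\end{center}
The appendix deduces the proposition from the theorems of Section \ref{s:olp}.

\subsection{An Exactly Solvable Case}\label{s:logistic}

A logistic distribution with scale $\theta$ has $p(1-p)/f=\theta$ at every threshold. For this family the index rule is exact, whatever the constraints.

\begin{proposition}\label{p:logistic}
Hot-to-cold is optimal for logistic valuations: suppose the $u_i$ are independent logistics with means $\mu_i$ and scales $\theta_i$, and your decisions must lie in a nonempty set $\mathcal X\subset\{0,1\}^n$. Then interviewing in decreasing order of $\theta_i$ maximizes $\E\sum_iu_ix_i$ among all adaptive schedules.
\end{proposition}

To see this, note that $\E\max(u_i+A,B)=\theta_i\log\big(e^{(\mu_i+A)/\theta_i}+e^{B/\theta_i}\big)$. Let $F(x)\equiv e^{\mu'x}\ind{x\in\mathcal X}$, and let $T_iF\equiv(\sum_{x_i}F^{1/\theta_i})^{\theta_i}$. By backward induction, the fixed order $i_1,\dots,i_n$ is worth $\log T_{i_1}\cdots T_{i_n}F$. Minkowski's inequality gives $T_iT_j\ge T_jT_i$ on non-negative functions when $\theta_i\ge\theta_j$. The operators are monotone, so sorting a fixed order by adjacent swaps can only raise its value.

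Now allow adaptivity. After the first interview, either decision leaves a smaller problem of the same kind, for which the sorted order is optimal by induction. That order does not depend on what happened. Hence some fixed order is optimal, and the proposition follows.

\section{Online Linear Programming Problem}\label{s:olp}

\subsection{Model}

You hold resources $n\beta\in\R^m_+$. Customer $i\in[n]$ has a utility $u_i$ and a \emph{file} $z_i$. The file specifies the requested bundle $a_i\in\R^m_+$ and may contain other information. You know the distribution of $(z_i,u_i)$ and see all the files at the outset. In each period you choose a remaining customer, observe $u_i$, and set $x_i\in\{0,1\}$, subject to $\sum_ia_ix_i\le n\beta$. Both choices may be adaptive and randomized. Define
\[
V_n\equiv\max\Big\{\sum_iu_ix_i: x\in\{0,1\}^n,\ \sum_ia_ix_i\le n\beta\Big\},\qquad
R_n\equiv\inf_{\text{policies}}\E\Big(V_n-\sum_iu_ix_i\Big).
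\]
The appendix lists the notation and proves the lemmas.

The first assumption collects those of \citet{Bray}, with a second moment in place of his first.

\begin{assumption}\label{a:bray}
The fluid problem is regular: the pairs $(z_i,u_i)$ are i.i.d., with $u_1\ge0$, $\E u_1^2<\infty$, and $\|a_1\|\le\alpha$. The function $\Lambda(y)\equiv\beta'y+\E(u_1-a_1'y)^+$ has a minimizer $y^*>0$ over $\R^m_+$. Near $y^*$, the map $y\mapsto\E(a_1\ind{u_1>a_1'y})$ has a continuous, nonsingular Jacobian.
\end{assumption}

Write
\[
\Delta_i\equiv u_i-a_i'y^*,\qquad x_i^*\equiv\ind{\Delta_i>0},\qquad p_i\equiv\E(x_i^*\mid z_i),\qquad v_i\equiv p_i(1-p_i).
\]
Assumption \ref{a:bray} makes $\Lambda$ twice continuously differentiable near $y^*$, with a positive definite Hessian. The first-order condition reads $\beta=\E(a_1p_1)$.

For $\pi\in(0,1)$, let $Q_i(\pi)\equiv\inf\{w:\Pr(\Delta_i>w\mid z_i)\le\pi\}$. This is the threshold that admits customer $i$ with probability $\pi$. When $0<p_i<1$, let $\ell_i(\pi)\equiv\log\frac{\pi}{1-\pi}-\log\frac{p_i}{1-p_i}$ be the corresponding change in log odds.

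\begin{assumption}\label{a:temp}
Customers have temperatures: given $z_i$, the variable $\Delta_i$ has a density. There is a function of the file, $\theta_i\in[0,\bar\theta]$, that vanishes exactly when $v_i=0$ and has the following property. For each $\eps>0$ there is a constant $\ell_0>0$ such that, almost surely on $\{v_i>0\}$,
\[
|Q_i(\pi)+\theta_i\ell_i(\pi)|\le\eps\,\theta_i|\ell_i(\pi)|\qquad\text{whenever }|\ell_i(\pi)|\le\ell_0.
\]
\end{assumption}

If the conditional density $f_i$ of $\Delta_i$ is continuous and positive at zero, then differentiating gives $\theta_i=v_i/f_i(0)$. The assumption asks that this first-order approximation be uniform across files.

The consumption noise of the customers no hotter than $s$ is
\[
\Sigma(s)\equiv\E\big(v_1a_1a_1'\ind{\theta_1\le s}\big),\qquad\Sigma\equiv\Sigma(\bar\theta).
\]
The last assumption excludes a reservoir of customers who lie extremely close to the threshold on a side that their files already reveal. They would provide leverage that $\Sigma(s)$ does not register.

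\begin{assumption}\label{a:cold}
Cold customers do not crowd the margin: there are constants $k,C_0>0$ such that, for all $s\in(0,\bar\theta]$ and $\|q\|\le\eta_s\equiv s^k/C_0$,
\[
\E\big(|a_1'q|\,\ind{\theta_1\le s,\ |\Delta_1|\le|a_1'q|}\big)\le q'\Sigma(s)q/\eta_s.
\]
\end{assumption}

By enlarging $C_0$, I may suppose that $\eta_s\le1$. The two new assumptions are easy to check.

\begin{lemma}\label{l:suff}
Suppose Assumption \ref{a:bray} holds.
(a) Assumption \ref{a:temp} holds if there are finitely many files, each with $f_i$ continuous and positive at zero. It also holds if the $f_i$ are log-concave with uniformly bounded variances.
(b) Given Assumption \ref{a:temp}, Assumption \ref{a:cold} holds if $\theta_1$ is bounded away from zero. It also holds if $\Sigma(s)\succeq cs^kI$ on $(0,\bar\theta]$ for some $c,k>0$.
\end{lemma}

All three assumptions are in force from now on. I say that \emph{stockouts are cheap} if there is a constant $\bar u$ such that $u_1\le\bar u\,a_{1j}$ whenever $a_{1j}>0$. This holds when utilities are bounded and bundles are integer, as in the multisecretary problem and network revenue management. The regret is governed by
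\[
K_n\equiv\frac12\int_0^{\bar\theta}\log\frac{\det(I+n\Sigma)}{\det(I+n\Sigma(s))}\,ds.
\]

\begin{theorem}\label{t:upper}
Interviewing from hot to cold achieves $K_n$: for each $\eps>0$, there is a policy with expected regret at most $(1+\eps)K_n+O(\log\log n)$ that sets aside $O(\log n)$ customers and first interviews the others in decreasing order of temperature. If stockouts are cheap, no customers need be set aside, and the bound is $(1+\eps)K_n+O(1)$.
\end{theorem}

\begin{theorem}\label{t:lower}
No adaptive schedule does better: for each $\eps>0$, $R_n\ge(1-\eps)K_n-O(1)$.
\end{theorem}

\begin{theorem}\label{t:fixed}
The files alone do not change the rate: if you see all the files but must interview in the order $n,n-1,\dots,1$, then the optimal expected regret is $\Theta(\log n)$.
\end{theorem}

I show below that $\Sigma$ is nonsingular. Therefore
\begin{equation}\label{e:K}
K_n=-\frac12\int_0^{\bar\theta}\log\det\big(I/n+\Sigma(s)\big)\,ds+O(1).
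\end{equation}
The first term on the right increases with $n$, so monotone convergence gives the following test.

\begin{corollary}
When stockouts are cheap, $R_n=(1+o(1))K_n+O(1)$, and bounded regret is achievable if and only if $\int_0^{\bar\theta}\log\det\Sigma(s)\,ds>-\infty$.
\end{corollary}

Next, $-\log\det(I/n+\Sigma(s))/\log n$ converges boundedly to $m-\rank\Sigma(s)$. This gives the coefficient of the logarithm, whether or not stockouts are cheap.

\begin{corollary}
The $m$ coldest independent directions set the logarithmic regret:
\[
\lim_{n\to\infty}\frac{R_n}{\log n}=\frac12\sum_{j=1}^m\inf\{s:\rank\Sigma(s)\ge j\}.
\]
If there are finitely many files, each with positive probability and positive temperature, this limit is half the least total temperature of $m$ files whose bundles form a basis of $\R^m$.
\end{corollary}

The second statement holds because the $j$th infimum is the temperature of the $j$th file picked by the greedy algorithm for a minimum-weight basis.

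\begin{example}
An airline sells finitely many products, each of which uses one leg into a hub, one leg out of it, or one of each. Draw a vertex for each leg and one extra root vertex. Draw each product as an edge that joins its two legs, or joins its only leg to the root, and weight it by its temperature. The bases are the spanning trees. So the coefficient of $\log n$ is half the weight of a minimum spanning tree.
\end{example}

\begin{example}
Consider a knapsack with independent uniform values and sizes, with $\beta\in(0,1/2)$, and let the file be the size. Then $\theta_i=a_iy^*(1-a_iy^*)^+$ and $\Sigma(s)\ge cs^4$, so Lemma \ref{l:suff} applies and $K_n=O(1)$. Scheduling by temperature cuts the regret from $\Theta(\log n)$ to $O(\log\log n)$.
\end{example}

\subsection{Loss and Entropy Results}

From here on, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the model and on the parameters $\eps$ and $\delta$, but not on $n$, $s$, or the policy.

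Let $c_i\equiv\Delta_i^+-x_i\Delta_i\ge0$ be the cost of overruling the fluid decision $x_i^*$. Let $Y\equiv n\beta-\sum_ia_ix_i\ge0$ be the leftover inventory. Substituting $u_i=\Delta_i+a_i'y^*$ gives
\begin{equation}\label{e:loss}
\E\sum_iu_ix_i=n\Lambda(y^*)-\E L,\qquad\text{where}\quad L\equiv\sum_ic_i+Y'y^*.
\end{equation}
The next lemma, which follows from Bray's results, shows that a policy's expected regret is $\E L+O(1)$.

\begin{lemma}\label{l:bray}
For all $n\ge0$: (a) $0\le n\Lambda(y^*)-\E V_n\le C$, and (b) some policy that keeps the given order earns at least $n\Lambda(y^*)-C\log(2+n)$ in expectation.
\end{lemma}

Now define the convex function $\rho_i(q)\equiv(\Delta_i-a_i'q)^+-\Delta_i^++x_i^*a_i'q$. Since $x_i(\Delta_i-a_i'q)\le(\Delta_i-a_i'q)^+$, checking cases gives, for every $q\in\R^m$,
\begin{equation}\label{e:dual}
-(x_i-x_i^*)\,a_i'q\le c_i+\rho_i(q)\qquad\text{and}\qquad0\le\rho_i(q)\le|a_i'q|\,\ind{|\Delta_i|\le|a_i'q|}.
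\end{equation}
Also, $\E\rho_1(q)=\Lambda(y^*+q)-\Lambda(y^*)$, so
\begin{equation}\label{e:quad}
c\|q\|^2\le\E\rho_1(q)\le C\|q\|^2\qquad\text{for small }q.
\end{equation}
Lines \eqref{e:dual} and \eqref{e:quad} and Assumption \ref{a:cold} at $s=\bar\theta$ show that $\Sigma$ is nonsingular. In particular, $\beta>0$.

Suppose you call in customer $i$ and, given the files and the past, accept them with probability $\pi$. The conditional mean of $c_i$ is then at least
\[
\bar c_i(\pi)\equiv-\int_{p_i}^{\pi}Q_i(w)\,dw,
\]
with equality if you use the threshold $Q_i(\pi)$. The relative entropy of a Bernoulli$(\pi)$ with respect to a Bernoulli$(p_i)$ is $d_i(\pi)\equiv\int_{p_i}^\pi\ell_i(w)\,dw$. The temperature is the exchange rate between these two integrals.

\begin{lemma}\label{l:cost}
Let $\eps\in(0,1)$, take $\ell_0$ from Assumption \ref{a:temp}, and suppose $\theta_i>0$.
(a) If $|\ell_i(\pi)|\le\ell_0$, then $\bar c_i(\pi)\le(1+\eps)\theta_id_i(\pi)$.
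(b) For all $\pi\in[0,1]$ and $|\ell|\le\ell_0$, we have $\bar c_i(\pi)\ge(1-\eps)\theta_i\big(\ell\pi-\log(1-p_i+p_ie^\ell)\big)$.
\end{lemma}

The last two lemmas measure how often independent decisions land near a target.

\begin{lemma}\label{l:fourier}
Fix $\delta,\gamma>0$. Take deterministic $p_i\in[0,1]$ and $a_i\in\R^m$ with $\|a_i\|\le\alpha$, for $i\in[N]$. Let $\xi_i$ be independent Bernoulli$(p_i)$ variables, and let $T\equiv\sum_ia_i(\xi_i-p_i)$ have covariance matrix $A$. For every $w\in\R^m$:

(a) $\E e^{-\delta\|w+T\|}\le C\det(I+A)^{-1/2}$.

(b) If $A\succeq\gamma NI$, then $-\log\E e^{-\delta\|w+T\|}\le\frac m2\log N+C+C\|w\|^2/N$.

\noindent The constants depend only on $m$, $\alpha$, $\delta$, and $\gamma$.
\end{lemma}

\begin{lemma}\label{l:logdet}
If $b_1,b_2,\ldots\in\R^m$ are i.i.d.\ with $\|b_1\|\le\alpha$, then
\[
\E\log\det\Big(I+\sum_{i=1}^Nb_ib_i'\Big)\ge\log\det\big(I+N\E b_1b_1'\big)-(2+\alpha^2)m.
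\]
\end{lemma}

\subsection{Upper Bound with a Chosen Order}\label{s:upper}

I prove Theorem \ref{t:upper} in a slightly more general form. Let $\vartheta_i$ be any function of the file with $\theta_i\le\vartheta_i\le\bar\theta$. Define $\Sigma^\vartheta(s)$ and $K_n^\vartheta$ with $\vartheta$ in place of $\theta$. I will show that sorting by $\vartheta$ achieves the theorem's bounds with $K_n^\vartheta$ in place of $K_n$.

Fix $\eps\in(0,1)$ and set $\delta\equiv\ell_0/\alpha$. Set aside the last $r$ customers, and let $N\equiv n-r$. Given the files, let $\mathsf P$ be the law of $(x_1^*,\dots,x_N^*)$, which is a product measure. Tilt it toward the target:
\[
\mathsf G(x)\equiv\mathsf P(x)\,e^{-\delta\|S(x)\|}/Z,\qquad\text{where}\quad S(x)\equiv\sum_{i=1}^Na_ix_i-N\beta
\]
and $Z$ is the normalizing constant. The algorithm draws its plans from $\mathsf G$. Let $\underline\beta\equiv\min_j\beta_j$.

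\begin{algo}\label{alg}~
\begin{enumerate}
\item Sort customers $1,\dots,N$ in decreasing order of $\vartheta_i$.
\item For each customer $i$ in this order:
\begin{enumerate}
\item Let $\pi_i$ be the probability under $\mathsf G$ that $x_i=1$, given the earlier plans.
\item Plan $x_i:=\ind{\Delta_i>Q_i(\pi_i)}$. If $v_i=0$, plan $x_i:=p_i$.
\item Carry out the plan, unless the planned consumption so far, including customer $i$'s, exceeds $n\beta_j$ for a resource $j$ with $a_{ij}>0$. In that case veto the plan and reject.
\end{enumerate}
\item Let $r':=(r-\lceil\|S\|/\underline\beta\rceil)^+$. Run the policy of Lemma \ref{l:bray}(b) on customers $N+1,\dots,N+r'$ with endowment $r'\beta$, and reject the rest.
\end{enumerate}
\end{algo}

In this subsection, $x_i$, $c_i$, and $S$ refer to the plans. The vetoes keep step 2 feasible. If $\|S\|\le r\underline\beta$, there are no vetoes and $r\beta-S\ge r'\beta$ remains. Otherwise $r'=0$. So step 3 is feasible too.

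First, I bound the normalizing constant. Define $D\equiv\sum_{i\le N}a_ip_i-N\beta$ and $A(s)\equiv\sum_{i\le N}v_ia_ia_i'\ind{\vartheta_i\le s}$. Both are sums of bounded i.i.d.\ terms, and $\E D=0$. Let $\gamma$ be half the least eigenvalue of $\Sigma$. By Hoeffding's inequality, $A(\bar\theta)\succeq\gamma NI$ outside an event of probability $Ce^{-cN}$, and $\|D\|^2\le CN\log N$ outside an event of probability $CN^{-2}$. We always have $Z\ge e^{-2\delta\alpha N}$. Hence Lemma \ref{l:fourier}(b), with $w=D$, yields
\begin{equation}\label{e:Z}
\E\log(1/Z)\le\tfrac m2\log N+C\qquad\text{and}\qquad\Pr(Z<N^{-C_1})\le CN^{-2},
\end{equation}
for some constant $C_1$. Lemma \ref{l:logdet} and $N\le n$ then give
\begin{equation}\label{e:budget}
\E\Big(\log(1/Z)-\tfrac12\log\det(I+A(s))\Big)\le-\tfrac12\log\det\big(I/n+\Sigma^\vartheta(s)\big)+C.
\end{equation}

Second, I bound the cost of the plans. The customers with $\vartheta_i>s$ come first. By the chain rule, the conditional mean of $\sum_{\vartheta_i>s}d_i(\pi_i)$ given the files is therefore the relative entropy between their marginal laws under $\mathsf G$ and $\mathsf P$. (Customers with $v_i=0$ contribute no entropy and no cost.) The likelihood ratio of these marginals is the $\mathsf P$-average of $e^{-\delta\|S\|}/Z$ over the remaining customers. By Lemma \ref{l:fourier}(a), it is at most $C\det(I+A(s))^{-1/2}/Z$. So \eqref{e:budget} implies
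\[
\E\sum_{\vartheta_i>s}d_i(\pi_i)\le-\tfrac12\log\det\big(I/n+\Sigma^\vartheta(s)\big)+C.
\]
Changing one plan changes $\delta\|S\|$ by at most $\delta\alpha$, so $|\ell_i(\pi_i)|\le\ell_0$. Lemma \ref{l:cost}(a) and line \eqref{e:K}, which also holds for $\vartheta$, now give
\begin{equation}\label{e:plans}
\E\sum_{i\le N}c_i\le(1+\eps)\E\sum_{i\le N}\vartheta_id_i(\pi_i)
=(1+\eps)\int_0^{\bar\theta}\E\sum_{\vartheta_i>s}d_i(\pi_i)\,ds\le(1+\eps)K_n^\vartheta+C.
\end{equation}

Third, I bound the imbalance. Jensen's inequality and Lemma \ref{l:fourier}(a), applied with $\delta/2$, give
\[
\tfrac\delta2\E_{\mathsf G}\|S\|\le\log\frac{\E_{\mathsf P}e^{-\delta\|S\|/2}}{Z}\le\log(1/Z)-\tfrac12\log\det(I+A(\bar\theta))+C.
\]
Thus $\E\|S\|\le C$, by \eqref{e:budget} at $s=\bar\theta$. The planned value $U\equiv\sum_{i\le N}u_ix_i$ equals $N\beta'y^*+\sum_{i\le N}(\Delta_i^+-c_i)+S'y^*$, so \eqref{e:plans} yields
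\begin{equation}\label{e:U}
\E U\ge N\Lambda(y^*)-(1+\eps)K_n^\vartheta-C.
\end{equation}

Finally, I account for the vetoes. If stockouts are cheap, take $r=0$. The customers vetoed on account of resource $j$ requested at most $\|S\|+\alpha$ units of it in total. The vetoes thus cost at most $m\bar u(\|S\|+\alpha)$, which has bounded mean. Line \eqref{e:U} and Lemma \ref{l:bray}(a) complete this case.

In general, take $r=\lceil(C_1+2)\log n/(\delta\underline\beta)\rceil$, with $n$ large. Since $\mathsf G(\|S\|>r\underline\beta)\le e^{-\delta r\underline\beta}/Z$, line \eqref{e:Z} gives $\Pr(\|S\|>r\underline\beta)\le Cn^{-2}$. By Cauchy--Schwarz, the vetoes cost at most $n(\E u_1^2)^{1/2}(Cn^{-2})^{1/2}=O(1)$ in expectation. The customers set aside are independent of $r'$, so step 3 earns at least
\[
\Lambda(y^*)\E r'-C\log(2+r)\ge r\Lambda(y^*)-O(\log\log n).
\]
Adding this to \eqref{e:U} proves Theorem \ref{t:upper}.

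\subsection{Lower Bound with a Chosen Order}

To prove Theorem \ref{t:lower}, I show that the customers hotter than $s$ must supply the same entropy they supply under Algorithm \ref{alg}, wherever you schedule them.

Fix a policy and $\eps\in(0,1)$. Let $C_2\equiv m+1/\min_jy_j^*$ and $\delta\equiv\min\big(\ell_0/\alpha,\ \eps/(C_2\bar\theta)\big)$. Fix $s\in(0,\bar\theta]$, and call customer $i$ \emph{hot} if $\theta_i>s$ and \emph{cold} otherwise. Let $\tilde x_i$ equal $x_i$ for hot customers and $x_i^*$ for cold ones. Define
\[
X\equiv\sum_ia_i\tilde x_i-n\beta=-Y-\sum_{\text{cold}}a_i(x_i-x_i^*)\qquad\text{and}\qquad B\equiv\eta_s\big(I+n\Sigma(s)\big)^{-1/2}.
\]
The vector $X$ is the imbalance that the cold customers and the leftover inventory must absorb. The matrix $B$ measures it against what they can absorb cheaply. Note that $\|B\|\le\eta_s\le1$ and $nB\Sigma(s)B\preceq\eta_s^2I$.

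First, I show that $BX$ is small when the loss is small. Let $q$ be a column of $B$. Applying \eqref{e:dual} to $q$ and to $-q$, and then Assumption \ref{a:cold}, gives
\[
\E\Big|\sum_{\text{cold}}(x_i-x_i^*)a_i'q\Big|\le\E\sum_ic_i+nq'\Sigma(s)q/\eta_s\le\E L+1.
\]
Since $\|BY\|\le\|Y\|\le L/\min_jy^*_j$, it follows that
\begin{equation}\label{e:BX}
\E\|BX\|\le C_2\E L+m.
\end{equation}

Second, I show that making $BX$ small requires entropy. Let $J_t$ be the set of the first $t$ customers you interview, and define
\[
H_t\equiv\log\E_\xi\exp\Big(-\delta\Big\|B\Big(\sum_{i\in J_t}a_i\tilde x_i+\sum_{i\notin J_t}a_i\xi_i-n\beta\Big)\Big\|\Big).
\]
Here $\E_\xi$ averages only over fresh, independent Bernoulli$(p_i)$ variables $\xi_i$. At the end, $H_n=-\delta\|BX\|$. At the start, Lemmas \ref{l:fourier}(a) and \ref{l:logdet}, applied to the bundles $Ba_i$, give
\begin{equation}\label{e:H0}
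-\E H_0\ge\tfrac12\log\det(nB\Sigma B)-C\ge-\tfrac12\log\det\big(I/n+\Sigma(s)\big)+m\log\eta_s-C.
\end{equation}

Suppose you call in customer $i$ after $t$ interviews. Let $e^\ell$ be the ratio of the average defining $H_t$ with $\xi_i$ fixed at one to the same average with $\xi_i$ fixed at zero. This number is determined before you see $u_i$, and $|\ell|\le\delta\alpha\le\ell_0$. We have
\[
H_{t+1}-H_t=\ell\tilde x_i-\log(1-p_i+p_ie^\ell).
\]
Given the files and the past, $u_i$ still has its conditional law given $z_i$. If the customer is cold, then $\tilde x_i$ is Bernoulli$(p_i)$, and the increment has non-positive conditional mean by Jensen's inequality. If the customer is hot, Lemma \ref{l:cost}(b) bounds the conditional mean of the increment by that of $c_i/((1-\eps)\theta_i)$. Summing the increments and using \eqref{e:BX} and \eqref{e:H0} yields
\[
\frac1{1-\eps}\E\sum_{\theta_i>s}\frac{c_i}{\theta_i}\ge-\tfrac12\log\det\big(I/n+\Sigma(s)\big)+m\log\eta_s-\delta C_2\E L-C.
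\]

Finally, integrate over $s\in(0,\bar\theta]$. Customer $i$ is hot on an interval of length $\theta_i$, so the left side integrates to at most $\E L/(1-\eps)$. The function $\log\eta_s$ is integrable. Hence \eqref{e:K} gives
\[
\E L/(1-\eps)\ge K_n-\eps\E L-C.
\]
Since $\E L$ is finite and $\eps$ is arbitrary, line \eqref{e:loss} and Lemma \ref{l:bray}(a) yield Theorem \ref{t:lower}.

\subsection{Lower Bound with a Given Order}\label{s:fixed}

The upper bound of Theorem \ref{t:fixed} is Lemma \ref{l:bray}. Bray's lower bound does not apply directly, because you now see the future files. I instead charge for inventory at a price that is a martingale even given the files.

Let $g_t\equiv a_t(x_t^*-p_t)$. Choose $\eta>0$ so that $y^*+q\ge0$ and \eqref{e:quad} hold for $\|q\|\le3\eta$. For $0<\gamma\le\eta/(2\alpha\sqrt m)$, define
\[
q_n\equiv0\qquad\text{and}\qquad q_{t-1}\equiv q_t+\ind{\|q_t\|\le\eta}\,\gamma g_t/t.
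\]
The sequence $q_n,\dots,q_0$ is a martingale with respect to your information, and $q_t$ depends only on customers $n,\dots,t+1$. It satisfies $\|q_t\|\le2\eta$ and $\E\|q_t\|^2\le2\gamma^2\alpha^2/(t+1)$. In particular, $\Pr(\|q_t\|\le\eta)\ge1/2$.

Since $(y^*+q_0)'Y\ge0$, we have
\[
L\ge\sum_tc_t+q_0'\Big(\sum_ta_tp_t-n\beta\Big)+\sum_tq_0'g_t+\sum_t(x_t-x_t^*)a_t'q_0.
\]
The second term has mean zero, because the vector in parentheses is known at the outset. In the last two sums, the martingale property lets me replace $q_0$ with $q_{t-1}$ under the expectation. Now $\E q_{t-1}'g_t=\Pr(\|q_t\|\le\eta)\,\gamma\tr\Sigma/t$, so \eqref{e:dual} gives
\[
\E L\ge\sum_{t=1}^n\Big(\frac{\gamma\tr\Sigma}{2t}-\E\rho_t(q_{t-1})\Big).
\]
The point $q_{t-1}$ lies in the cube $q_t+(\gamma\alpha/t)[-1,1]^m$. By convexity, $\rho_t(q_{t-1})$ is at most the sum of $\rho_t$ over the $2^m$ corners. These corners have norm at most $3\eta$ and are independent of customer $t$. So \eqref{e:quad} gives $\E\rho_t(q_{t-1})\le C\gamma^2/t$, with $C$ independent of $\gamma$. Taking $\gamma$ small yields $\E L\ge c\log n$, which proves Theorem \ref{t:fixed}.

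\section{Conclusion}

Continuous valuations force you to buy about $\frac12\log n$ nats of entropy per resource, and no schedule changes that total. The schedule determines who sells them. When the order is given, the mix of customers is the same at every time scale, so each nat costs about the same and the regret is logarithmic. When you choose the order, you can buy the later nats from ever colder customers. The regret then depends on how quickly the supply of cold customers runs out, which is what $K_n$ records.

I leave two questions open. I do not know whether the $O(\log\log n)$ term can be replaced with $O(1)$ when stockouts are expensive. And I have assumed that you know the distribution. If you must learn it, the first interviews have a second purpose, and the best schedule may change.

\appendix
\section*{List of Symbols}
\begin{tabular}{ll}
$z_i,\ a_i,\ u_i$ & file, bundle, and utility of customer $i$\\
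$\Lambda,\ y^*,\ \Delta_i$ & fluid dual, fluid price, and surplus at that price\\
$x_i^*,\ p_i,\ v_i$ & fluid decision, and its mean and variance given the file\\
$Q_i,\ \ell_i,\ d_i$ & threshold, change in log odds, and relative entropy\\
$\theta_i,\ \vartheta_i$ & temperature and scheduling index\\
$\Sigma(s),\ K_n$ & noise of the cold customers, and the regret integral\\
$c_i,\ Y,\ L$ & cost of overruling $x_i^*$, leftover inventory, and total loss\\
$V_n,\ R_n$ & offline value and optimal expected regret
\end{tabular}

\section*{Appendix of Proofs}

\begin{proof}[Lemma \ref{l:suff} Proof]
(a) With finitely many files, differentiate each $Q_i$ at $p_i$. Now let $f_i$ be log-concave, with $0<p_i<1$. The function $h(\pi)\equiv f_i(Q_i(\pi))$ is positive and concave on $(0,1)$, since its derivative is $-(\log f_i)'(Q_i(\pi))$ \citep[see][]{Bobkov}. Hence $h(\pi)/h(p_i)$ lies between $\pi/p_i$ and $(1-\pi)/(1-p_i)$. The derivative of $-Q_i$ with respect to $\ell=\ell_i(\pi)$ is $\pi(1-\pi)/h(\pi)$. Its ratio to $\theta_i=v_i/h(p_i)$ therefore lies between the same two numbers, and so in $[e^{-|\ell|},e^{|\ell|}]$. Integrating gives the uniform approximation. Concavity also gives $h(p_i)\ge v_i\sup f_i$, so $\theta_i\le1/\sup f_i$. This is at most $\sqrt{12}$ times the standard deviation.

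(b) Apply Assumption \ref{a:temp} with $\eps=1/2$. If $\theta_i>0$ and $w\le\theta_i\ell_0/2$, the interval $[-w,w]$ lies between the thresholds for the log-odds changes $\pm2w/\theta_i$. Since $d\pi/d\ell=\pi(1-\pi)\le v_ie^{|\ell|}$, we get
\begin{equation}\label{e:window}
\Pr(|\Delta_i|\le w\mid z_i)\le Cv_iw/\theta_i\qquad\text{for }0\le w\le\theta_i/C.
\end{equation}
Taking $w=|a_i'q|$ settles the first case. For the second, note that $|a_1'q|\ind{|\Delta_1|\le|a_1'q|}\le\rho_1(2q)+\rho_1(-2q)$, and apply \eqref{e:quad}, which uses only Assumption \ref{a:bray}.
\end{proof}

\begin{proof}[Lemma \ref{l:bray} Proof]
Let $y_n^b$ minimize $\Lambda_n^b(y)\equiv b'y+\sum_i(u_i-a_i'y)^+/n$ over $\R_+^m$, and let $y_\infty^b$ minimize its expectation. Under Assumption \ref{a:bray}, \citet{Bray} proves two facts. First, $y_\infty^b$ is Lipschitz in $b$ on a ball about $\beta$, and $\E\sup_b\|y_n^b-y_\infty^b\|^2=O(1/n)$ over that ball (his Lemma 2 and Proposition 4). Second, the optimal expected regret is $O(\log n)$ when the order is given and $(u_i,a_i)$ is revealed on arrival (his Theorem 1).

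The first inequality of (a) is \eqref{e:loss} for the offline solution. For the second, it suffices to consider large $n$. Subtract $m\alpha/n$ from each coordinate of $\beta$ to get $b$. The linear relaxation with endowment $nb$ has an optimal solution with at most $m$ fractional coordinates, and rounding these up is feasible for $n\beta$. By duality and convexity,
\[
V_n\ge n\Lambda_n^b(y_n^b)\ge n\Lambda_n^b(y^*)-\Big\|nb-\sum_ia_ix_i^*\Big\|\,\|y_n^b-y^*\|.
\]
The first term has mean $n\Lambda(y^*)-O(1)$. The two norms have second moments $O(n)$ and $O(1/n)$, so Cauchy--Schwarz proves (a). Part (b) follows from (a) and the second fact.
\end{proof}

\begin{proof}[Lemma \ref{l:cost} Proof]
Integrating Assumption \ref{a:temp} from $p_i$ to $\pi$ gives (a). For (b), let $\tilde d(\pi)$ be the integral from $p_i$ to $\pi$ of $\ell_i$ truncated to $[-\ell_0,\ell_0]$. Since $Q_i$ is monotone, $\bar c_i\ge(1-\eps)\theta_i\tilde d$ on $[0,1]$. The function $\tilde d$ is convex and equals $d_i$ where $|\ell_i|\le\ell_0$. It therefore lies above the tangent to $d_i$ with slope $\ell$, which is $\pi\mapsto\ell\pi-\log(1-p_i+p_ie^\ell)$.
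\end{proof}

\begin{proof}[Lemma \ref{l:fourier} Proof]
Let $\varphi$ be the characteristic function of $T$. Its squared modulus is $\prod_i(1-2v_i(1-\cos\omega'a_i))$. Since $1-\cos t\ge t^2/3$ for $|t|\le1$,
\begin{equation}\label{e:cf}
|\varphi(\omega)|\le e^{-\omega'A\omega/3}\qquad\text{for }\|\omega\|\le1/\alpha.
\end{equation}
Fix a Schwartz function $h\ge0$ with integral one whose Fourier transform is supported in this ball. (Square a real Schwartz function whose transform is supported in the ball of half the radius, and normalize.)

(a) By Fourier inversion,
\[
\sup_w\E h(w+T)\le C\int e^{-\omega'(I+A)\omega/3}\,d\omega\le C\det(I+A)^{-1/2}.
\]
The triangle inequality gives $e^{-\delta\|x\|}\le C\int e^{-\delta\|y\|}h(x-y)\,dy$. Set $x=w+T$ and take expectations.

(b) Let $g(x)\equiv(\lambda^2-\|x\|^2)h(x)$, with $\lambda$ chosen so that $\int g=1$. Then $g\le C\ind{\|x\|\le\lambda}$, and $\hat g$ is smooth and supported in the same ball. We have
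\[
N^{m/2}\E g(T)=(2\pi)^{-m}\int\hat g(\omega/\sqrt N)\,\varphi(\omega/\sqrt N)\,d\omega.
\]
A third-order Taylor expansion of each factor of $\varphi$ shows that the integrand is within $C(\|\omega\|+\|\omega\|^3)/\sqrt N$ of $e^{-\omega'A\omega/(2N)}$. By \eqref{e:cf}, both functions are bounded by $Ce^{-\gamma\|\omega\|^2/3}$. So the right side is $(2\pi)^{-m/2}\det(A/N)^{-1/2}+o(1)$, uniformly in the $a_i$ and $p_i$. As $A\preceq\alpha^2NI$, this yields
\begin{equation}\label{e:ball}
\Pr(\|T\|\le\lambda)\ge cN^{-m/2}\qquad\text{for }N\ge N_0,
\end{equation}
where $c$ and $N_0$ depend only on $m$, $\alpha$, and $\gamma$.

Next, let $\psi(y)\equiv\log\E e^{y'T}\ge0$. Tilting by $e^{y'T}$, with $\|y\|\le1/\alpha$, keeps the $\xi_i$ independent and multiplies each variance by at least $1/e$. So $\nabla^2\psi\succeq(\gamma N/e)I$ on this ball. Suppose $\|w\|<\gamma N/(2e\alpha)$. Then $\psi(y)+y'w$ is zero at the origin and positive on the boundary of the ball. It thus has an interior minimizer $y$, which satisfies $\nabla\psi(y)=-w$ and $\|y\|\le e\|w\|/(\gamma N)$. Under the tilted law, $w+T$ is centered, so \eqref{e:ball} applies to it with $\gamma/e$ in place of $\gamma$. Undoing the tilt gives, for large $N$,
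\[
\Pr(\|w+T\|\le\lambda)\ge e^{-\|y\|(\|w\|+\lambda)}\,cN^{-m/2},
\]
which implies (b). If $\|w\|\ge\gamma N/(2e\alpha)$ or $N$ is bounded, then (b) follows from $\|w+T\|\le\|w\|+\alpha N$.
\end{proof}

\begin{proof}[Lemma \ref{l:logdet} Proof]
Let $W_N\equiv I+\sum_{i\le N}b_ib_i'$ and $b\equiv b_{N+1}$. The Sherman--Morrison formula gives $b'W_N^{-1}b\le(1+\alpha^2)\,b'W_{N+1}^{-1}b$. Exchangeability gives $\E b'W_{N+1}^{-1}b\le m/(N+1)$. Hence
\[
\E\tr\big(W_N^{-1}\E W_N\big)\le m+N\E b'W_N^{-1}b\le(2+\alpha^2)m.
\]
The matrix inside the trace has positive eigenvalues, so its log determinant is at most its trace.
\end{proof}

\begin{proof}[Proposition \ref{p:scores} Proof]
Here $m=1$, $a_i=1$, and $y^*=1-\beta$. Assumption \ref{a:bray} holds and stockouts are cheap. Given the score, $u_i$ has a log-concave density on $[0,1]$. So Assumption \ref{a:temp} holds with $\bar\theta=1$, by the proof of Lemma \ref{l:suff}(a). It remains to compute the temperatures, verify Assumption \ref{a:cold}, and evaluate $K_n$.

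Let $\bar t\le\infty$ be the right end of the support of $\phi$. Let $M\equiv\bar\Phi/\phi$ on $[0,\bar t)$, and let $M\equiv0$ beyond. By log-concavity and the tail hypothesis, $M$ is continuous and nonincreasing, with limit zero. Define
\[
t(s)\equiv\inf\{t\ge0:M(t)\le s\}\qquad\text{and}\qquad\Psi(s)\equiv-\log\big(2\bar\Phi(t(s))\big)=\int_0^{t(s)}\frac{dt}{M(t)}.
\]
Since $\log n=\int_0^{t_n}dt/M(t)$, Fubini's theorem gives
\begin{equation}\label{e:fubini}
\int_0^\infty\min(\log n,\Psi(s))\,ds=\int_0^{t_n}\int_0^\infty\frac{\ind{M(t)>s}}{M(t)}\,ds\,dt=t_n.
\end{equation}

First, I compute the temperatures. Index the files by $t=z-y^*$. The pair $(\Delta,t)$ has density $\phi(t-\Delta)$ on $-y^*\le\Delta\le\beta$. Integrating over $\Delta>0$ and over $\Delta<0$ gives $N_+(t)\equiv\bar\Phi(t-\beta)-\bar\Phi(t)$ and $N_-(t)\equiv\bar\Phi(t)-\bar\Phi(t+y^*)$. Thus $\theta(t)=0$ for $|t|\ge\bar t$. For $|t|<\bar t$,
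\[
\frac1{\theta(t)}=\frac{\phi(t)}{N_+(t)}+\frac{\phi(t)}{N_-(t)},\qquad\text{and so}\qquad\Sigma(s)=\int\ind{\theta(t)\le s}\,\theta(t)\phi(t)\,dt.
\]
As $t\uparrow\bar t$, both $\bar\Phi(t+y^*)/\bar\Phi(t)$ and $\bar\Phi(t)/\bar\Phi(t-\beta)$ tend to zero. Hence $N_-\sim\bar\Phi$ and $N_-/N_+\to0$. The left tail is symmetric, so
\begin{equation}\label{e:mills}
\theta(t)/M(|t|)\to1\qquad\text{as }|t|\uparrow\bar t.
\end{equation}
By continuity, there is $\kappa\ge1$ with $M(|t|)/\kappa\le\theta(t)\le\kappa M(|t|)$ for all $t$. The function $\bar\Phi$ is convex on $[0,\infty)$, so it lies above its tangent at $t(s)$. For $s\le M(0)$, this gives
\begin{equation}\label{e:tail}
\int_{-\infty}^{-t(s)}\theta\phi\ \ge\ \frac1\kappa\int_{t(s)}^\infty\bar\Phi\ \ge\ \frac{s\,\bar\Phi(t(s))}{2\kappa}=\frac{s\,e^{-\Psi(s)}}{4\kappa}.
\end{equation}

Second, I verify Assumption \ref{a:cold} with $k=1$. I must show that $\Pr(\theta\le s,|\Delta|\le w)\le Cw\Sigma(s)/s$ for $w\le s/C$. The left side is at most $2w$, so only small $s$ matter. Let $\hat t\equiv t(s/\kappa)$. Files with $|t|<\hat t$ have $\theta\ge s/\kappa^2$, so \eqref{e:window} bounds their contribution as required. Files with $|t|\ge\hat t$ contribute at most $4w\bar\Phi(\hat t-w)$. For $w\le s/\kappa$ this is at most $4ew\bar\Phi(\hat t)$, because the hazard rate $\phi/\bar\Phi$ is at most $\kappa/s$ to the left of $\hat t$. All these files have $\theta\le s$, so \eqref{e:tail} gives $\bar\Phi(\hat t)\le2\kappa^2\Sigma(s)/s$. This verifies the assumption, and Theorem \ref{t:fixed} yields the last claim of the proposition.

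Finally, let $\vartheta(t)\equiv\sup_{t'\le t}\theta(t')$. Sorting by decreasing score also sorts by decreasing $\vartheta$. Fix $\eps\in(0,1)$. For small $s$, line \eqref{e:mills} shows that $\theta(t)\le s$ implies $|t|\ge t((1+\eps)s)$, and that $t\le-t((1-\eps)s)$ implies $\vartheta(t)\le s$. With \eqref{e:tail}, this gives
\[
cs\,e^{-\Psi((1-\eps)s)}\le\Sigma^\vartheta(s)\le\Sigma(s)\le e^{-\Psi((1+\eps)s)}.
\]
By \eqref{e:K}, $K_n=\frac12\int_0^1\min(\log n,-\log\Sigma(s))\,ds+O(1)$, and likewise for $K_n^\vartheta$. Values of $s$ bounded away from zero contribute $O(1)$, as does $\int_0^1|\log s|\,ds$. So \eqref{e:fubini} yields
\[
\frac{t_n}{2(1+\eps)}-C\le K_n\le K_n^\vartheta\le\frac{t_n}{2(1-\eps)}+C.
\]
Theorem \ref{t:lower} and the bound of Section \ref{s:upper} complete the proof.
\end{proof}

\end{document}
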